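\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\F{\mathcal F}
\newcommand\Ind{\boldsymbol 1}
\newcommand\Wb{\overline W}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Negative moments of the CREM partition function\\ at and beyond the critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}
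\maketitle

\begin{abstract}
Let $Z$ be the partition function of the continuous random energy model (CREM) of depth $N$ with covariance function $A$, and let $\hat A$ be the concave hull of $A$. Ho proved that $\E[Z^{-s}]$ is comparable with $\E[Z]^{-s}$ when $\beta<\beta_c$ and $A$ is regular near $0$. We give upper and lower bounds for $\E[Z^{-s}]$, with universal constants, for every $A$, $N$, $\beta>0$ and $s>0$. They show that, at any temperature, $\E[Z^{-s}]$ is comparable with $\exp(-s\E\log Z)$ if and only if $\hat A'(0)<\infty$. For $\beta\le\beta_c$ we prove that $\E[Z^{-s}]$ is comparable with $(p\,\E[Z])^{-s}$, where $p$ is the persistence probability of an explicit random walk and the constants depend only on $s$. If moreover $A'(0)=\hat A'(0)$, we find the exact asymptotic constant at $\beta_c$. The critical exponent depends on $A$: the product $\E[Z^{-s}]\E[Z]^s$ has order $N^{s/2}$ for $A(x)=x$ and order $N^{s/3}$ for $A(x)=2x-x^2$.

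\paragraph{MSC2020 subject classifications:} 60K35; 60G15; 60J80; 60E15.
\end{abstract}

\section{Introduction}

The continuous random energy model of Bovier and Kurkova \cite{BK} is the centered Gaussian process $(X_u)$ on the binary tree of depth $N$ with covariance
\[
\E[X_uX_v]=V_{|u\wedge v|},\qquad V_k\coloneqq N A(k/N).
\]
Here $|u|$ is the depth of $u$ and $u\wedge v$ is the last common ancestor of $u$ and $v$. Equivalently, the edges entering depth $k$ carry independent centered Gaussian variables of variance $V_k-V_{k-1}$, and $X_u$ is their sum along the path from the root to $u$. The partition function and its normalized version are
\[
Z_{\beta,N}\coloneqq\sum_{|u|=N}e^{\beta X_u},\qquad W_{\beta,N}\coloneqq \frac{Z_{\beta,N}}{\E[Z_{\beta,N}]}.
\]

Let $\hat A$ be the concave hull of $A$. The model has a phase transition at $\beta_c=(2\log2/\hat A'(0))^{1/2}$. Ho \cite{Ho} proved that if $\hat A'(0)<\infty$ and $A$ has a H\"older continuous derivative near $0$, then for $\beta<\beta_c$, $s>0$ and $N$ large,
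\begin{equation}\label{eq:Ho}
\E[Z_{\beta,N}^{-s}]\le C(A,\beta,s)\,\E[Z_{\beta,N}]^{-s}.
\end{equation}
We find what replaces \eqref{eq:Ho} near the critical point, at it and beyond it.

\subsection{Main results}

The only standing hypothesis is the one needed to define the model.

\begin{assumption}\label{ass}
The function $A:[0,1]\to[0,1]$ is non-decreasing, with $A(0)=0$ and $A(1)=1$.
\end{assumption}

Our first estimate depends on $A$ through two numbers,
\[
L_N\coloneqq\max_{1\le k\le N}\frac{V_k}{k},\qquad R_N\coloneqq\sum_{k=1}^N2^{-k}(V_k-V_{k-1}).
\]
We have $R_N\le2L_N$ and $1\le L_N\le\hat A'(0)=\sup_{x>0}A(x)/x\le\infty$. Since $A$ is monotone, $L_N\to\hat A'(0)$. Put
\[
K_{\beta,N}(s)\coloneqq\log\E[Z_{\beta,N}^{-s}]+s\,\E[\log Z_{\beta,N}],\qquad g(r)\coloneqq r\log(1+r).
\]
We write $x\asymp y$ when $x/y$ lies between two positive constants.

\begin{theorem}\label{thm:all}
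There are universal constants $c,C>0$ such that, under Assumption~\ref{ass}, for all $N\ge1$, $\beta>0$ and $s>0$, and with $r=s\beta\sqrt{L_N}$,
\[
\max\Big\{\frac{\beta^2R_N}{2}s^2,\ c\,g(r)-g(s)\Big\}\le K_{\beta,N}(s)\le\frac{\beta^2R_N}{2}s^2+C\,g(r).
\]
In particular, for any fixed $\beta>0$ and $s>0$, the relation
\[
\E[Z_{\beta,N}^{-s}]\asymp\exp\big(-s\,\E[\log Z_{\beta,N}]\big)
\]
holds with constants independent of $N$ if and only if $\hat A'(0)<\infty$.
\end{theorem}

\begin{remark}\label{rem:var}
The two bounds match up to a universal factor, for all $s$, once $\beta^2L_N$ exceeds a universal constant. Dividing by $s^2$ and letting $s\downarrow0$ gives, for all $\beta$,
\begin{equation}\label{eq:var}
1+\Var(\log Z_{\beta,N})\asymp1+\beta^2L_N .
\end{equation}
Taking $s=\lambda/\beta$ and $\beta\to\infty$ gives, for the maximum $M_N=\max_{|u|=N}X_u$ and all $\lambda>0$,
\[
\log\E\big[e^{-\lambda(M_N-\E M_N)}\big]\asymp R_N\lambda^2+g\big(\lambda\sqrt{L_N}\big).
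\]
The constants in both relations are universal.
\end{remark}

Up to and including the critical point, we can evaluate the centering $\E[\log Z_{\beta,N}]$. Let $B$ be a standard Brownian motion, and define
\begin{equation}\label{eq:walk}
t_k\coloneqq\beta^2V_k,\qquad d_k\coloneqq k\log2-\frac{t_k}2,\qquad S_k\coloneqq d_k+B_{t_k},
\end{equation}
\[
p_{\beta,N}\coloneqq\PP(S_k\ge-1\text{ for all }1\le k\le N).
\]

\begin{theorem}\label{thm:crit}
There is a universal constant $C$ with the following property. Suppose that Assumption~\ref{ass} holds and that $0<\beta^2L_N\le2\log2$, as is the case for all $N$ when $0<\beta\le\beta_c$. Then $|\E[\log W_{\beta,N}]-\log p_{\beta,N}|\le C$, and for all $s>0$,
\[
e^{-Cs}\le\frac{\E[Z_{\beta,N}^{-s}]}{e^{\beta^2R_Ns^2/2}\,\big(p_{\beta,N}\,\E[Z_{\beta,N}]\big)^{-s}}\le(2+s)^{Cs}.
\]
In particular, $\E[Z_{\beta,N}^{-s}]\asymp(p_{\beta,N}\E[Z_{\beta,N}])^{-s}$ with constants depending only on $s$.
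\end{theorem}

Inequality \eqref{eq:Ho} says that $\E[W_{\beta,N}^{-s}]$ is bounded in $N$. Part (i) of the next statement contains it, without the regularity hypotheses and for every $N$.

\begin{corollary}\label{cor}
Suppose that $L\coloneqq\hat A'(0)<\infty$, and let $s>0$.
\begin{enumerate}[label=(\roman*)]
\item For all $0<\beta\le\beta_c$ and $N\ge1$, with $C_s$ depending only on $s$,
\[
\E[W_{\beta,N}^{-s}]\le C_s\big(1-\beta/\beta_c+N^{-1/2}\big)^{-s}.
\]
\item Suppose that $A$ is Lipschitz near $0$ and that $Lx-A(x)\asymp x^{1+\alpha}$ as $x\downarrow0$, for some $\alpha>0$. Then, for all $0<\beta\le\beta_c$ and $N\ge1$,
\[
\E[W_{\beta,N}^{-s}]\asymp\big(1-\beta/\beta_c+N^{-\alpha/(1+2\alpha)}\big)^{-s},
\]
with constants depending only on $A$ and $s$. If instead $A(x)=Lx$ near $0$, the same holds with $1/2$ in place of $\alpha/(1+2\alpha)$.
\item Suppose that the right derivative $A'(0)$ exists, and let $\beta>0$. Then \eqref{eq:Ho} holds if and only if either $\beta<\beta_c$, or $\beta=\beta_c$ and $A'(0)<\hat A'(0)$.
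\end{enumerate}
\end{corollary}

In the critical case where \eqref{eq:Ho} fails, we also identify the constant. Let $\sigma_*^2=2\log2$. Let $(\xi^*_u)$ be the branching random walk on the infinite binary tree with independent $\mathcal N(\sigma_*^2,\sigma_*^2)$ steps. It is known \cite{BiK,AS} that, almost surely,
\begin{equation}\label{eq:D}
\min_{|u|=k}\xi^*_u\to\infty,\qquad\sum_{|u|=k}\xi^*_ue^{-\xi^*_u}\to D\in(0,\infty).
\end{equation}
Let $S^*_j=B_{j\sigma_*^2}$. For $x>0$ let $\tau_x=\min\{j\ge1:x+S_j^*<0\}$ and $H(x)=\lim_{j}\E[x+S^*_j;\tau_x>j]$.

\begin{theorem}\label{thm:limit}
Suppose that $A'(0)$ exists and that $A'(0)=\hat A'(0)<\infty$. Let $\beta_N\le\beta_c$ and $\beta_N\to\beta_c$. Then $W_{\beta_N,N}/p_{\beta_N,N}$ converges in law to $D/H(1)$, and for every $s>0$,
\[
\lim_{N\to\infty}\E[Z_{\beta_N,N}^{-s}]\,\big(p_{\beta_N,N}\,\E[Z_{\beta_N,N}]\big)^{s}=H(1)^s\,\E[D^{-s}]\in(0,\infty).
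\]
\end{theorem}

\begin{remark}
For $\beta>\beta_c$ we do not evaluate $\E[\log Z_{\beta,N}]$, whose leading order is given in \cite{BK}. When $\hat A'(0)<\infty$, \eqref{eq:var} shows that it is within $O(1)$ of any centering that makes $\log Z_{\beta,N}$ tight. For example, for $A(x)=x$ and $\beta>\beta_c$, Theorem~\ref{thm:all} and the centering in \cite{Webb} give $\E[Z_{\beta,N}^{-s}]\asymp N^{3s\beta/(2\beta_c)}e^{-s\beta\beta_cN}$.
\end{remark}

\subsection{Related models and earlier work}

For the CREM, the closest result is \eqref{eq:Ho}. Lee and Wu \cite{LW} later proved quantitative approximation and tail bounds for $W_{\beta,N}$, again at inverse temperatures strictly below $\beta_c$. Qianrun Wu \cite{Wu} obtained convergence of $W_{\beta,N}$ for $\beta<\beta_c$ when $A'$ is maximal and continuous at $0$. Theorem~2.3 of that preprint states the critical rate $N^{-1/2+o(1)}$ for decreasing step variances. Our results do not agree with this statement in general: for linearly decreasing variances, we find that $W_{\beta_c,N}$ has order $N^{-1/3}$. We know of no earlier estimate, up to constants, of the negative moments of a general CREM with $\beta\ge\beta_c$.

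For the homogeneous branching random walk, the critical order $N^{-1/2}$ is due to Hu and Shi \cite{HS} and the limit theorem to A\"id\'ekon and Shi \cite{AS}; see also Webb \cite{Webb} for the Gaussian case. The near-critical window was studied by Alberts and Ortgiese \cite{AO} and by Pain \cite{Pain}. Thus the convergence in law in Theorem~\ref{thm:limit} is not new for $A(x)=x$. Nikula \cite{Nik} studied the left tail of lognormal cascades, and Fang \cite{Fang} proved tightness of the maximum for inhomogeneous walks under uniform assumptions on the steps. Here the step variances may be of order $N$, even when $\hat A'(0)<\infty$.

For polymers and Gaussian multiplicative chaos, Liu and Xie \cite{LX} deduced bounds on all negative moments from a second moment bound, using a convexity theorem of Chen \cite{Chen}; see also \cite[Proposition~2.4]{CNZ}. We use their observation for small $\beta$. The role of the spatial average of the field in the left tail is also familiar in multiplicative chaos; see the discussion in \cite{BOW}.

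\subsection{Proof strategy}

For Theorem~\ref{thm:all}, we add an independent Gumbel variable to $\log Z_{\beta,N}$. As observed by Derrida and Spohn \cite{DS}, the resulting distribution function solves a recursion in which, after scaling, the temperature enters only through the initial condition. The single-crossing argument of Kolmogorov, Petrovskii and Piskunov (see \cite{Bra}, and \cite{CD} for a recent application to tightness) then shows that cooling reduces the rescaled fluctuations in the convex order. This transfers an estimate from the $L^2$ regime to all temperatures. The recursion also preserves log-concavity, which gives the lower bound.

Given \eqref{eq:var}, Theorem~\ref{thm:crit} reduces to bounding $W_{\beta,N}/p_{\beta,N}$ on each side with a fixed positive probability. As in \cite{Ho,AS}, we use a truncated second moment. No asymptotic ballot theorem is available for arbitrary $(t_k)$ and $(d_k)$. We use instead two inequalities for persistence probabilities that need only $d_k\ge0$. Conditioning the same computation on the first generations, in the spirit of \cite{BM}, gives Theorem~\ref{thm:limit}.

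\paragraph{Outline.} Section~\ref{sec:init} treats the $L^2$ regime, and Section~\ref{sec:rec} treats the recursion. Section~\ref{sec:trunc} contains the moment estimates up to the critical point. The main results are proved in Section~\ref{sec:proofs}.

We often drop the indices $\beta,N$, and we put $b\coloneqq\beta\sqrt{L_N}$, so that $t_k\le b^2k$. We write $\F_k=\sigma(X_u:|u|\le k)$, and $u_j$ for the ancestor of $u$ at depth $j$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Initial estimate in the \texorpdfstring{$L^2$}{L2} regime}\label{sec:init}

This section proves the upper bound of Theorem~\ref{thm:all} for small $b$.

\begin{proposition}\label{prop:init}
If $b\le1/2$, then $K_{\beta,N}(s)\le\frac12\beta^2R_Ns^2+Cg(bs)$ for all $s>0$.
\end{proposition}

Fix a vertex $u$ of depth $k$, and let $Z^{(k)}$ be the sum of $e^{\beta(X_v-X_u)}$ over the leaves $v$ descending from $u$. Put $W^{(k)}=Z^{(k)}/\E[Z^{(k)}]$. Thus $Z^{(0)}=Z$ and $Z^{(N)}=1$.

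\begin{lemma}\label{lem:L2}
If $b\le1/2$, then $K_{\beta,N}(s)\le b^2s^2$ for all $s>0$, and
\[
\log\E\big[(W^{(k)})^{-q}\big]\le q\,b^2(k+2)\qquad\text{for }0<q\le1,\ 0\le k\le N.
\]
\end{lemma}

\begin{proof}
Let $k+J$ be the depth of the last common ancestor of two independent uniform leaves descending from $u$. Then $\PP(J\ge j)\le2^{-j}$, so
\[
\E\big[(W^{(k)})^2\big]=\E\big[e^{t_{k+J}-t_k}\big]\le\sum_{j\ge0}2^{-j-1}e^{b^2(k+j)}=\frac{e^{b^2k}}{2-e^{b^2}}\le e^{b^2(k+2)}.
\]
The last step uses $e^x+e^{-2x}\le2$ on $[0,1/4]$.

Theorem~1 of \cite{Chen} states the following. If $F$ is a convex function of a standard Gaussian vector and $\E[e^{\lambda F}]<\infty$ for all $\lambda>0$, then $\Psi(\lambda)=\lambda^{-1}\log\E[e^{\lambda F}]$, with $\Psi(0)=\E[F]$, is convex on $\R$. We apply it to $F=\log W^{(k)}$. Since $\Psi(1)=0$, all difference quotients of $\Psi$ on $(-\infty,1]$ are at most $\Psi(2)\le b^2(k+2)/2$. Hence
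\[
\log\E\big[(W^{(k)})^{-q}\big]=q\big(\Psi(1)-\Psi(-q)\big)\le q(1+q)\,b^2(k+2)/2 .
\]
For $k=0$ we also obtain $K_{\beta,N}(s)=s(\Psi(0)-\Psi(-s))\le b^2s^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
If $bs\le1$, then $b^2s^2\le g(bs)/\log2$ and Lemma~\ref{lem:L2} suffices. Let $bs>1$, so that $s>2$, and take $k=\min\{N,\lceil\log_2s\rceil\}$. The average $\bar X_k=2^{-k}\sum_{|u|=k}X_u$ is centered Gaussian, with
\begin{equation}\label{eq:avg}
\Var(\bar X_k)=\sum_{j=1}^k2^{-j}(V_j-V_{j-1})\le R_N .
\end{equation}
By the inequality between the arithmetic and geometric means,
\[
W=2^{-k}\sum_{|u|=k}e^{\beta X_u-t_k/2}\,W_u\ \ge\ e^{\beta\bar X_k-t_k/2}\prod_{|u|=k}W_u^{2^{-k}},
\]
where the $W_u$ are independent copies of $W^{(k)}$, independent of $\F_k$. Either $W^{(k)}=1$ or $s2^{-k}\le1$. In both cases, Lemma~\ref{lem:L2} and $\E[\log W]\le0$ give
\[
K_{\beta,N}(s)\le\log\E[W^{-s}]\le\frac{\beta^2R_N}2s^2+\frac{sb^2k}2+sb^2(k+2)\le\frac{\beta^2R_N}2s^2+Csb^2\log(1+s).
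\]
Finally, $b\log(1+s)\le\log(1+bs)$ by concavity.
\end{proof}

\section{Estimates at all temperatures via a recursion}\label{sec:rec}

Let $G$ be independent of the model, with $\PP(G\le y)=\exp(-e^{-y})$, and put
\[
\Lambda(s)\coloneqq\log\E\big[e^{-s(G-\E G)}\big]=\log\Gamma(1+s)+s\,\E[G].
\]
Both $\Lambda$ and $g$ vanish at $0$ together with their first derivatives, and
\[
0\le\Lambda''(s)=\sum_{j\ge1}(j+s)^{-2}\le(1+s)^{-2}+(1+s)^{-1}=g''(s).
\]
Hence $0\le\Lambda\le g$ on $[0,\infty)$. We prove two estimates.

\begin{proposition}\label{prop:comp}
For all $\beta>0$, $\kappa>1$ and $s>0$,
\[
K_{\beta,N}(s)+\Lambda(s)\le K_{\beta/\kappa,N}(\kappa s)+\Lambda(\kappa s).
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
For all $\beta>0$ and $s>0$,
\[
K_{\beta,N}(s)\ge\tfrac12\beta^2R_Ns^2\qquad\text{and}\qquad K_{\beta,N}(s)+\Lambda(s)\ge c\,g(bs).
\]
\end{proposition}

Let $Y_k=\log Z^{(k)}+G$, so that
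\begin{equation}\label{eq:KY}
K_{\beta,N}(s)+\Lambda(s)=\log\E\big[e^{-s(Y_0-\E Y_0)}\big].
\end{equation}
The distribution function of $Y_k$ is $F_k(y)=\E[\exp(-e^{-y}Z^{(k)})]$. With $P_tf(y)=\E[f(y+B_t)]$, the branching property gives
\begin{equation}\label{eq:rec}
F_{k-1}=\big(P_{t_k-t_{k-1}}F_k\big)^2,\qquad F_N(y)=\exp(-e^{-y}).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:comp}}

Let $\mathcal C$ be the set of bounded continuous functions $f$ for which there is $z\in[-\infty,\infty]$ such that $f\le0$ on $(-\infty,z)$ and $f\ge0$ on $(z,\infty)$. The operator $P_t$ preserves $\mathcal C$. This is clear if $t=0$ or $z$ is infinite. Otherwise,
\[
e^{(x-z)^2/(2t)}P_tf(x)=\frac1{\sqrt{2\pi t}}\int_\R f(y)\,e^{(x-z)(y-z)/t}\,e^{-(y-z)^2/(2t)}\,dy
\]
is non-decreasing in $x$, because $f(y)(y-z)\ge0$.

The variable $\tilde Y=\kappa(\log Z_{\beta/\kappa,N}+G)$ has distribution function
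\[
\tilde F_0(y)=\E\prod_{|u|=N}\exp\big(-e^{-(y-\beta X_u)/\kappa}\big).
\]
Thus $\tilde F_0$ is produced by the recursion \eqref{eq:rec}, with the same $t_k$, started from $\tilde F_N(y)=F_N(y/\kappa)$. Let $a=\E[\tilde Y]-\E[Y_0]$ and $f_k=F_k-\tilde F_k(\cdot+a)$. The sign of $f_N(y)$ is that of $y-(y+a)/\kappa$, so $f_N\in\mathcal C$. The sign of $f_{k-1}$ is that of $P_{t_k-t_{k-1}}f_k$. By induction, $f_0\in\mathcal C$.

We finish with the cut criterion of Karlin and Novikoff \cite{KN}. The variables $Y_0$ and $\tilde Y-a$ have the same mean, so $\int f_0=0$, and the crossing point $z$ of $f_0$ can be taken finite. For the convex function $\varphi(y)=e^{-sy}$,
\[
\E[\varphi(\tilde Y-a)]-\E[\varphi(Y_0)]=\int_\R\varphi'(y)f_0(y)\,dy=\int_\R\big(\varphi'(y)-\varphi'(z)\big)f_0(y)\,dy\ge0 .
\]
Multiplying by $e^{s\E Y_0}$ and using \eqref{eq:KY} at both temperatures proves the proposition.\qed

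\subsection{Proof of Proposition~\ref{prop:lower}}

Let $U_k$ be the sum of $Y_k$ and an independent $\mathcal N(0,t_k-t_{k-1})$ variable. By \eqref{eq:rec}, $Y_{k-1}$ has the law of $\max\{U_k,U_k'\}$, where $U_k'$ is an independent copy of $U_k$.

The density of $Y_N=G$ is log-concave, and Gaussian convolution preserves this property. If a density $f$ is log-concave, then so is its distribution function $F$, and hence so is the density $2fF$ of the maximum of two copies. Therefore every $Y_k$ and $U_k$ has a log-concave density.

We use the following standard facts \cite[Section~5]{LV}. If $U$ has a log-concave density and standard deviation $\sigma$, then its density is at most $1/\sigma$, and
\begin{equation}\label{eq:lc}
\PP(U\le\E U)\ge e^{-1},\qquad\PP(|U-\E U|>x\sigma)\le e^{1-x}\quad(x\ge0).
\end{equation}
The density bound implies that $\E|U-y|\ge\sigma/4$ for every $y\in\R$.

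\begin{lemma}\label{lem:sd}
Choose $m\in\{1,\dots,N\}$ with $t_m=b^2m$. For $1\le i\le m$, both $U_i$ and $Y_{i-1}$ have standard deviation at least $b/7$.
\end{lemma}

\begin{proof}
For $0<\lambda<1/2$, put $\Delta(U)=\E[e^{2\lambda U}]/\E[e^{\lambda U}]^2\ge1$. This is finite for all the variables above. We have $\Delta(U_k)=e^{\lambda^2(t_k-t_{k-1})}\Delta(Y_k)$. Passing to the maximum of two copies multiplies each of the two expectations by a factor in $[1,2]$, so $\Delta(Y_{k-1})\ge\Delta(U_k)/4$. Since $t_m-t_{i-1}\ge b^2(m-i+1)$, for $U\in\{U_i,Y_{i-1}\}$ we get
\[
\Delta(U)\ge\big(e^{\lambda^2b^2}/4\big)^{m-i+1}.
\]
Let $\sigma$ be the standard deviation of $U$. Then $\sigma^2\ge\Var(G)>1$, so we may take $\lambda=1/(4\sigma)$. By Jensen's inequality and \eqref{eq:lc},
\[
\Delta(U)\le\E\big[e^{|U-\E U|/(2\sigma)}\big]\le1+e<4 .
\]
Hence $e^{\lambda^2b^2}\le16$, which gives $b\le7\sigma$.
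\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By symmetry, $\E[X_u\bar X_N]$ is the same for all leaves $u$, and so equals $\Var(\bar X_N)=R_N$. Thus $\bar X_N$ is independent of $(X_u-\bar X_N)_{|u|=N}$, and hence of $Z^\circ=e^{-\beta\bar X_N}Z$. By Jensen's inequality,
\[
\E[Z^{-s}]=e^{\beta^2R_Ns^2/2}\,\E[(Z^\circ)^{-s}]\ge e^{\beta^2R_Ns^2/2-s\E[\log Z]}.
\]
This is the first claim. For the second, write $r=bs$, and let $\tilde K$ be the quantity in \eqref{eq:KY}.

For $1\le i\le m$, the identity used by Dekking and Host \cite{DH} and Lemma~\ref{lem:sd} give
\[
\E[Y_{i-1}]-\E[Y_i]=\tfrac12\E|U_i-U_i'|\ge b/56 .
\]
By \eqref{eq:rec} and Jensen's inequality, $P_{t_{k-1}}F_{k-1}\ge(P_{t_k}F_k)^2$. Therefore $F_0\ge(P_{t_j}F_j)^{2^j}$. Now $P_{t_j}F_j$ is the distribution function of a log-concave variable with mean $\E[Y_j]$, so \eqref{eq:lc} yields $\PP(Y_0\le\E Y_j)\ge e^{-2^j}$. Consequently,
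\begin{equation}\label{eq:Kj}
\tilde K\ge\frac{jr}{56}-2^j,\qquad0\le j\le m .
\end{equation}
Fix a large universal constant $r_0$. There are three cases.

\smallskip\noindent\textbf{Case 1: $r_0\le r\le2^m$.} Taking $j=\lfloor\log_2r\rfloor$ in \eqref{eq:Kj} gives $\tilde K\ge cg(r)$.

\smallskip\noindent\textbf{Case 2: $r\ge2^m$.} Since $R_N\ge2^{-m}V_m$, the first claim gives $\tilde K\ge r^2m2^{-m}/2$. As $\log(1+r)/r$ is decreasing, we have $g(r)\le r^22^{-m}\log(1+2^m)\le2r^2m2^{-m}$. So $\tilde K\ge g(r)/4$.

\smallskip\noindent\textbf{Case 3: $r\le r_0$.} By Lemma~\ref{lem:sd}, $\E[(\E Y_0-Y_0)_+]=\frac12\E|Y_0-\E Y_0|\ge b/56$. The inequality $e^x\ge1+x+x_+^2/2$ then gives $\tilde K\ge\log(1+cr^2)$. On $[0,r_0]$ this is at least a constant multiple of $r^2$, and $r^2\ge g(r)$.
\end{proof}

\section{The truncated partition function up to the critical point}\label{sec:trunc}

Put $\xi_u=|u|\log2+t_{|u|}/2-\beta X_u$, so that $W=\sum_{|u|=N}e^{-\xi_u}$. Gaussian tilting gives the many-to-one formula
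\[
\E\sum_{|u|=k}e^{-\xi_u}f(\xi_{u_1},\dots,\xi_{u_k})=\E[f(S_1,\dots,S_k)],
\]
with $S$ as in \eqref{eq:walk}, and its analogue in each subtree. For $z\ge1$, $x\ge0$ and $0\le k\le N$, define
\[
\Wb_z\coloneqq\sum_{|u|=N}e^{-\xi_u}\Ind\{z+\xi_{u_j}\ge0\ \ \forall j\le N\},\qquad
q_k(x)\coloneqq\PP(x+S_j-S_k\ge0\ \ \forall j\in(k,N]).
\]
Then $\E[\Wb_z]=q_0(z)$ and $p=q_0(1)$. Doob's inequality for the mean-one martingale $\sum_{|u|=k}e^{-\xi_u}$ gives
\begin{equation}\label{eq:doob}
\PP(W\ne\Wb_z)\le\PP(\exists u:\xi_u<-z)\le e^{-z}.
\end{equation}
Together with Markov's inequality for $\Wb_1$, this shows that, for every $\beta>0$,
\begin{equation}\label{eq:easy}
\PP(W\le4p)\ge1-e^{-1}-\tfrac14>\tfrac13 .
\end{equation}

For the rest of this section we assume that $b^2\le2\log2$. Then $d_k\ge0$ and $t_k\le2k$ for all $k$. A bound in the direction opposite to \eqref{eq:easy} will come from the following estimates.

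\begin{proposition}\label{prop:mom}
Suppose that $b^2\le2\log2$, and let $z,M\ge1$. Then $p\le\E[\Wb_z]\le zp$, and there is a random variable $0\le\Wb_{z,M}\le\Wb_z$ such that
\begin{enumerate}[label=(\roman*)]
\item $\E[\Wb_{z,M}]\ge e^{-C/\sqrt M}\,\E[\Wb_z]$;
\item for $0\le k\le N$, with $C_{z,M}$ depending only on $z$ and $M$,
\[
\E\Big[\big(\Wb_{z,M}-\E[\Wb_{z,M}\mid\F_k]\big)^2\Big]\le C_{z,M}\,(1+k)^{-1/2}p^2 .
\]
\end{enumerate}
\end{proposition}

\subsection{Two lemmas on persistence probabilities}

We use the FKG inequality in the following form \cite{KR}. If a probability density $f$ with respect to a product measure on $\R^n$ satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then non-decreasing functions have non-negative covariance. The condition holds for a Gaussian random walk with a random starting point, and it is preserved when each position is restricted to a half-line. We also use the standard consequence that increasing events of a Brownian path are positively correlated.

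The proof of part (ii) below adapts an argument of Aurzada and Kramm \cite{AK}, who perturbed a constant barrier.

\begin{lemma}\label{lem:pers}
Let $0\le s_1\le\dots\le s_n=T$ and $a_1,\dots,a_n\ge0$. For $x>0$, let $E_x$ be the event that $x+B_{s_j}\ge-a_j$ for all $j$.
\begin{enumerate}[label=(\roman*)]
\item The function $x\mapsto\PP(E_x)/x$ is non-increasing.
\item For $M\ge1$ and $\phi_M(t)=4\log(1+t/M)$,
\[
\PP\big(x+B_{s_j}\ge\phi_M(s_j)-\min\{a_j,s_j+M\}\ \ \forall j\big)\ge e^{-C/\sqrt M}\,\PP(E_x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Constraints at time $0$ hold automatically, and at a repeated time only the strongest one matters. So we may assume that the $s_j$ are positive and distinct. Let $E_x^*\subseteq E_x$ be the event that $x+B_t>0$ for all $t\in[0,T]$.

(i) Let $x<x'$, and let $\chi$ be uniform on $\{x,x'\}$ and independent of $B$. Given the vector $(\chi,\chi+B_{s_1},\dots,\chi+B_{s_n})$, the path $\chi+B$ is its linear interpolation plus independent bridges. So the conditional probability of $E^*_\chi$ is a non-decreasing function of this vector, and so is $\Ind\{\chi=x'\}$. The FKG inequality under $\PP(\,\cdot\mid E_\chi)$ gives
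\[
\frac{\PP(E^*_{x'})}{\PP(E_{x'})}\ge\frac{\PP(E^*_x)}{\PP(E_x)}.
\]
Since $\PP(E_x^*)/x=\PP(|B_T|\le x)/x$ is non-increasing, (i) follows.

(ii) We first show that
\begin{equation}\label{eq:bessel}
\E[B_t\mid E_x]\le\sqrt{3t},\qquad0\le t\le T .
\end{equation}
Add $t$ to the list of times, with no new constraint. The FKG inequality under $\PP(\,\cdot\mid E_x)$ gives $\E[B_t\mid E_x]\le\E[B_t\mid E_x^*]$. Let $\zeta$ be the value at time $t$ of $x+B$ stopped at $0$. Then $\E[\zeta]=x$ and, by It\^o's formula, $\E[\zeta^3]=x^3+3xt$. Let $h(y)=\PP(y+B>0\text{ on }[0,T-t])$. As $h(y)/y$ is non-increasing, $\zeta$ and $h(\zeta)/\zeta$ have non-positive covariance under the probability measure $x^{-1}\zeta\,d\PP$. With the Cauchy--Schwarz inequality, this gives
\[
x+\E[B_t\mid E_x^*]=\frac{\E[\zeta h(\zeta)]}{\E[h(\zeta)]}\le\frac{\E[\zeta^2]}{\E[\zeta]}\le\Big(\frac{\E[\zeta^3]}{\E[\zeta]}\Big)^{1/2}\le x+\sqrt{3t},
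\]
which proves \eqref{eq:bessel}.

Define $E_x'$ like $E_x$, with $\min\{a_j,s_j+M\}$ in place of $a_j$. The increasing event $\{B_t\ge-t-M\ \forall t\ge0\}$ has probability $1-e^{-2M}$, so $\PP(E_x')\ge(1-e^{-2M})\PP(E_x)$. Write $\phi=\phi_M$. By the Cameron--Martin formula and Jensen's inequality, the probability in (ii) equals
\[
\E\Big[\Ind_{E_x'}\,e^{-\int_0^T\phi'dB-\frac12\int_0^T\phi'^2dt}\Big]\ge\PP(E_x')\exp\Big(-\E\Big[\int_0^T\phi'\,dB\,\Big|\,E_x'\Big]-\frac8M\Big).
\]
Integration by parts gives $\int_0^T\phi'dB=\int_0^\infty|\phi''(t)|B_{t\wedge T}\,dt$. By \eqref{eq:bessel}, applied to $E_x'$, the conditional mean of this integral is at most $\int_0^\infty4\sqrt{3t}\,(M+t)^{-2}dt=C/\sqrt M$.
\end{proof}

\begin{lemma}\label{lem:harnack}
For $0\le k\le N$, the function $y\mapsto q_k(d_k+y)/y$ is non-increasing on $(0,\infty)$, and
\[
q_k(x)\le C(1+x)\sqrt{1+k}\;p\qquad\text{for all }x\ge0 .
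\]
\end{lemma}

\begin{proof}
We have $q_k(d_k+y)=\PP(y+B_{t_j-t_k}\ge-d_j\ \forall j\in(k,N])$, so the first claim follows from Lemma~\ref{lem:pers}(i). It implies that
\[
q_k(x)\le q_k(d_k+1+x)\le(1+x)\,q_k(d_k+1).
\]
By the Markov property and the reflection principle,
\[
p\ge\PP\big(B\ge-1\text{ on }[0,t_k],\ B_{t_k}\ge0\big)\,q_k(d_k+1)=\PP(0\le B_{t_k}\le2)\,q_k(d_k+1).
\]
Since $t_k\le2k$, we have $\PP(0\le B_{t_k}\le2)\ge c/\sqrt{1+k}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mom}}

The bounds $p\le q_0(z)\le zp$ follow from the monotonicity of $q_0$ and from Lemma~\ref{lem:harnack}. Put $\psi_j=\phi_M(t_j)+(d_j-t_j-M)_+\ge0$, and define
\[
\Wb_{z,M}\coloneqq\sum_{|u|=N}e^{-\xi_u}\Ind\{z+\xi_{u_j}\ge\psi_j\ \ \forall j\le N\}.
\]
The inequality $z+S_j\ge\psi_j$ is equivalent to $z+B_{t_j}\ge\phi_M(t_j)-\min\{d_j,t_j+M\}$. Part (i) therefore follows from the many-to-one formula and Lemma~\ref{lem:pers}(ii).

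For each $j$, either $t_j\ge j/4$, or $d_j-t_j=j\log2-\frac32t_j\ge j/4$. Hence
\begin{equation}\label{eq:psi}
e^{-\psi_j/2}\le C_M(1+j)^{-2}.
\end{equation}
For a vertex $v$, let $\Sigma_v$ be the contribution to $\Wb_{z,M}$ of the leaves descending from $v$, and let $m_v=\E[\Sigma_v\mid\F_{|v|}]$. Suppose that $|v|=j$, and put $x=z+\xi_v$. If $x<\psi_j$, then $m_v=0$. Otherwise, Lemma~\ref{lem:harnack} and \eqref{eq:psi} give
\begin{equation}\label{eq:mv}
m_v\le e^{z-x}q_j(x)\le Ce^{z}e^{-x/2}\sqrt{1+j}\;p\le C_{z,M}(1+j)^{-3/2}p .
\end{equation}

Given $\F_k$, the variables $(\Sigma_v)_{|v|=k}$ are independent. So the left side of (ii) is at most $\sum_{|v|=k}\E[\Sigma_v^2]$. If $v$ has children $v'$ and $v''$, then $\Sigma_{v'}$ and $\Sigma_{v''}$ are independent given $\F_{|v|}$, each with conditional mean $m_v/2$. Thus
\[
\E[\Sigma_v^2]=\E[\Sigma_{v'}^2]+\E[\Sigma_{v''}^2]+\tfrac12\E[m_v^2].
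\]
If $v$ is a leaf, then $\Sigma_v=m_v$. Iterating, and using \eqref{eq:mv} and $\sum_{|v|=j}\E[m_v]\le zp$, we obtain
\[
\sum_{|v|=k}\E[\Sigma_v^2]\le\sum_{j=k}^N\sum_{|v|=j}\E[m_v^2]\le C_{z,M}\,p^2\sum_{j\ge k}(1+j)^{-3/2}.
\]
This proves (ii).\qed

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:all}}

The lower bound follows from Proposition~\ref{prop:lower} and $\Lambda\le g$. For $b\le1/2$, the upper bound is Proposition~\ref{prop:init}. For $b>1/2$, apply Proposition~\ref{prop:comp} with $\kappa=2b$, and then Proposition~\ref{prop:init} at inverse temperature $\beta/\kappa$. Since $\kappa s=2r$ and $0\le\Lambda\le g$,
\[
K_{\beta,N}(s)\le K_{\beta/\kappa,N}(\kappa s)+g(2r)\le\frac{\beta^2R_N}2s^2+Cg(r)+g(2r),
\]
and $g(2r)\le4g(r)$. The last assertion follows from $R_N\le2L_N$ and $L_N\to\hat A'(0)$.\qed

\subsection{Proof of Theorem~\ref{thm:crit}}

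Proposition~\ref{prop:mom} with $z=M=1$ and $k=0$ gives $\E[\Wb_{1,1}]\ge cp$ and $\E[\Wb_{1,1}^2]\le Cp^2$. Since $W\ge\Wb_{1,1}$, the Paley--Zygmund inequality yields $\PP(W\ge cp)\ge c$. By \eqref{eq:easy}, $\PP(W\le4p)\ge1/3$. By \eqref{eq:var}, $\Var(\log W)\le C$. Chebyshev's inequality and these three bounds imply
\[
\big|\E[\log W]-\log p\big|\le C .
\]
Insert this in Theorem~\ref{thm:all}, where now $r\le s\sqrt{2\log2}$. For the last assertion, note that $\beta^2R_N\le4\log2$.\qed

\subsection{Proof of Corollary~\ref{cor}}

By Theorem~\ref{thm:crit}, for $\beta\le\beta_c$ we only have to estimate $p$. Put $\varepsilon=1-\beta/\beta_c$. Since $\beta_c^2L=2\log2$,
\begin{equation}\label{eq:dk}
d_k=\tfrac12(\beta_c^2-\beta^2)Lk+\tfrac12\beta^2(Lk-V_k).
\end{equation}

\paragraph{Part (i).} By \eqref{eq:dk}, $d_k\ge\frac12(\beta_c^2/\beta^2-1)t_k\ge\varepsilon t_k$. Therefore
\[
p\ge\PP(B_t\ge-1-\varepsilon t\ \ \forall t\le2N)\ge\max\big\{1-e^{-2\varepsilon},\ \PP(|B_{2N}|\le1)\big\}\ge c\big(\varepsilon+N^{-1/2}\big).
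\]

\paragraph{Part (ii).} In this part, constants may depend on $A$. If $\beta\le\beta_c/2$, then $p\asymp1$ by the bound just proved. So assume that $\beta\ge\beta_c/2$. Let $n=N^{2\alpha/(1+2\alpha)}$, or $n=N$ if $A$ is linear near $0$. We must show that $p\asymp\eta\coloneqq\varepsilon+n^{-1/2}$.

For the lower bound, by part (i) it remains to prove $p\ge cn^{-1/2}$ when $Lx-A(x)\ge cx^{1+\alpha}$ on some interval $[0,x_0]$. We allow $\alpha=0$ in this step. For $k\le x_0N$, \eqref{eq:dk} gives $d_k\ge c(k/n)^\alpha k/\sqrt n$. For $k>x_0N$ with $t_k\le x_0N/2$, we have $d_k\ge t_k/2$. Since $k\ge t_k/2$, it follows that $d_k\ge ct_k/\sqrt n$ whenever $n\le t_k\le x_0N/2$. So $S_k\ge-1$ for all $k$ on the intersection of the increasing events
\[
\{B_t\ge-1\ \ \forall t\le n\},\qquad\{B_t\ge-ct/\sqrt n\ \ \forall t\ge n\},\qquad\{B_t\ge0\ \ \forall t\in[x_0N/2,2N]\}.
\]
The first has probability at least $cn^{-1/2}$. By scaling, the other two have fixed positive probabilities. The FKG inequality gives $p\ge cn^{-1/2}$.

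For the upper bound, choose $x_0\in(0,1]$ such that the hypotheses on $A$ and the inequality $A(x)\ge Lx/2$ hold on $[0,x_0]$. Let $j=\lfloor x_0\eta^{-2}\rfloor$, so that $j\le x_0n\le x_0N$. If $j=0$, then $\eta\ge c$ and there is nothing to prove. Otherwise, for $1\le k\le j$, the choice of $x_0$ and \eqref{eq:dk} give
\[
t_k\ge ck,\qquad t_k-t_{k-1}\le C,\qquad d_k\le\mu t_k\quad\text{with }\mu=C\eta .
\]
Let $T_k=1+\mu t_k+B_{t_k}$, and let $\tau$ be the first $k$ with $T_k<0$. Then $p\le\PP(\tau>j)$. Optional stopping for the martingale $e^{-2\mu T_k}$ gives
\[
\E\big[1-e^{-2\mu T_j};\tau>j\big]=1-e^{-2\mu}+\E\big[e^{-2\mu T_\tau}-1;\tau\le j\big].
\]
Given $T_0,\dots,T_{k-1}$ and $\tau=k$, the variable $-T_k$ is a Gaussian with non-positive mean and variance at most $C$, conditioned to be positive. It is therefore stochastically dominated by $|\mathcal N(0,C)|$. As $\mu$ is bounded, the right side is at most $C\mu$. By the FKG inequality and $\mu^2t_j\ge c$, the left side is at least
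\[
\big(1-e^{-2\mu^2t_j}\big)\,\PP(\tau>j,\ B_{t_j}\ge0)\ge c\,\PP(\tau>j).
\]
Hence $p\le C\eta$.

\paragraph{Part (iii).} The case $\beta<\beta_c$ is covered by (i). If $\beta=\beta_c$ and $A'(0)<L$, the lower bound in (ii), with $\alpha=0$ and $n=1$, gives $\inf_Np>0$.

In the remaining cases it suffices to show that $p\to0$, because $\E[W^{-s}]\ge(4p)^{-s}/3$ by \eqref{eq:easy}. If $\beta=\beta_c$ and $A'(0)=L$, then $t_k\to k\sigma_*^2$ and $d_k\to0$ for each fixed $k$. So $\limsup_Np\le\inf_k\PP(\tau_1>k)=0$. If $\beta>\beta_c$, choose $x$ with $\beta^2A(x)>2x\log2$, and let $k=\lceil xN\rceil$. Then $\limsup_Nd_k/N<0$ and $t_k\le\beta^2N$, so $p\le\PP(S_k\ge-1)\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Take $\beta=\beta_N$. For each fixed $k$ we have $t_k\to k\sigma_*^2$ and $d_k\to0$. Thus $S_k\to S_k^*$ almost surely, and $(\xi_u)_{|u|\le k}$ converges in law to $(\xi^*_u)_{|u|\le k}$.

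We use the classical limit theorems for a centered random walk conditioned to stay positive \cite{Ig,Koz}; see \cite{GLL} for a general form. The limit $H(x)$ exists and is positive for $x>0$, and $H(x)/x\to1$ as $x\to\infty$. For fixed $x>0$, as $j\to\infty$,
\begin{equation}\label{eq:kozlov}
\PP(\tau_x>j)\sim\sqrt{\frac2\pi}\,\frac{H(x)}{\sigma_*\sqrt j}.
\end{equation}
Moreover, conditionally on $\tau_x>j$, the variable $(x+S_j^*)/(\sigma_*\sqrt j)$ converges in law to a variable $\mathcal R$ with density $ye^{-y^2/2}$ on $(0,\infty)$. By \eqref{eq:kozlov} and the definition of $H$, its conditional mean tends to $\sqrt{\pi/2}=\E[\mathcal R]$. So these conditional laws are uniformly integrable.

\begin{lemma}\label{lem:ratio}
Under the hypotheses of Theorem~\ref{thm:limit}, for each fixed $k$ we have $q_k/p\to H/H(1)$ as $N\to\infty$, locally uniformly on $(0,\infty)$.
\end{lemma}

\begin{proof}
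Let $\mathcal K$ be the set of non-decreasing functions $f:(0,\infty)\to[0,\infty)$ such that $f(y)/y$ is non-increasing. Such a function satisfies
\[
\min\{1,y/x\}f(x)\le f(y)\le\max\{1,y/x\}f(x).
\]
By the Arzel\`a--Ascoli theorem, each set $\{f\in\mathcal K:f(1)\le a\}$ is compact for locally uniform convergence.

By Lemma~\ref{lem:harnack}, the function $q_k(d_k+\cdot)/p$ lies in $\mathcal K$, and its value at $1$ is bounded in $N$. Since $d_k\to0$, every subsequence has a further subsequence along which, for all $k$, $q_k/p$ converges locally uniformly to some $f_k\in\mathcal K$. We have $f_0(1)=1$, and it remains to identify $f_k$.

For $j>k$, the Markov property gives
\[
q_k(x)=\E\big[q_j(x+S_j-S_k);\ x+S_i-S_k\ge0\ \ \forall i\in(k,j]\big].
\]
We divide by $p$ and use dominated convergence, justified by Lemma~\ref{lem:harnack}, to get
\begin{equation}\label{eq:harm}
f_k(x)=\E\big[f_j(x+S^*_{j-k});\ \tau_x>j-k\big].
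\end{equation}
Taking $k=0$ and $x=1$ shows that no $f_j$ vanishes identically. The functions $y\mapsto f_j(y\sigma_*\sqrt j)/f_j(\sigma_*\sqrt j)$ lie in $\mathcal K$, between $\min\{1,y\}$ and $\max\{1,y\}$. Along a subsequence of $j$ they converge locally uniformly to a positive function $\hat f$. Along it, \eqref{eq:harm} and the conditioned limit theorem give
\[
f_k(x)=f_j(\sigma_*\sqrt j)\,\PP(\tau_x>j-k)\,\big(\E[\hat f(\mathcal R)]+o(1)\big).
\]
Dividing by the same identity for $k=0$ and $x=1$, and using \eqref{eq:kozlov}, we find $f_k(x)=H(x)/H(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $z\ge1$ and $k$. By the many-to-one formula,
\[
\E[\Wb_z\mid\F_k]=\sum_{|u|=k}e^{-\xi_u}q_k(z+\xi_u)\Ind\{z+\xi_{u_j}\ge0\ \ \forall j\le k\}.
\]
By Lemma~\ref{lem:ratio}, $\E[\Wb_z\mid\F_k]/p$ converges in law, as $N\to\infty$, to $D_{k,z}/H(1)$, where
\[
D_{k,z}\coloneqq\sum_{|u|=k}e^{-\xi^*_u}H(z+\xi^*_u)\Ind\{z+\xi^*_{u_j}>0\ \ \forall j\le k\}.
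\]
As in \eqref{eq:doob}, the event that $\xi^*_u>-z$ for all $u$ has probability at least $1-e^{-z}$. On this event $D_{k,z}\to D$ almost surely as $k\to\infty$, by \eqref{eq:D} and $H(x)/x\to1$.

On the other hand, \eqref{eq:doob} and Proposition~\ref{prop:mom} give, for all $M\ge1$ and $N\ge k$,
\[
\PP(W\ne\Wb_z)\le e^{-z},\qquad\frac1p\,\E\big|\Wb_z-\E[\Wb_z\mid\F_k]\big|\le\frac{Cz}{\sqrt M}+C_{z,M}(1+k)^{-1/4}.
\]
Letting $N$, $k$, $M$ and $z$ tend to infinity, in this order, shows that $W/p\to D/H(1)$ in law. By Theorem~\ref{thm:crit}, $\E[(W/p)^{-2s}]$ is bounded in $N$. Hence the variables $(W/p)^{-s}$ are uniformly integrable, and their means converge to $H(1)^s\E[D^{-s}]$, which is finite and positive.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AS} E.~A\"id\'ekon and Z.~Shi. The Seneta--Heyde scaling for the branching random walk. \emph{Ann. Probab.} 42 (2014).

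\bibitem{AO} T.~Alberts and M.~Ortgiese. The near-critical scaling window for directed polymers on disordered trees. \emph{Electron. J. Probab.} 18 (2013).

\bibitem{AK} F.~Aurzada and T.~Kramm. First exit of Brownian motion from a one-sided moving boundary. In \emph{High Dimensional Probability VI}, Birkh\"auser, 2013.

\bibitem{BOW} N.~Barashkov, J.~Oikarinen and M.~D.~Wong. Small deviations of Gaussian multiplicative chaos and the free energy of the two-dimensional massless Sinh--Gordon model. arXiv:2408.16574.

\bibitem{BiK} J.~D.~Biggins and A.~E.~Kyprianou. Measure change in multitype branching. \emph{Adv. in Appl. Probab.} 36 (2004).

\bibitem{BM} P.~Boutaud and P.~Maillard. A revisited proof of the Seneta--Heyde norming for branching random walks under optimal assumptions. \emph{Electron. J. Probab.} 24 (2019).

\bibitem{BK} A.~Bovier and I.~Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40 (2004).

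\bibitem{Bra} M.~Bramson. Convergence of solutions of the Kolmogorov equation to travelling waves. \emph{Mem. Amer. Math. Soc.} 44 (1983).

\bibitem{CD} J.~\v Cern\'y and F.~Dalessi. Tightness of the maximum of branching random walk in random environment and zero-crossings of solutions to discrete parabolic differential equations. arXiv:2601.09214.

\bibitem{Chen} W.-K.~Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

\bibitem{CNZ} C.~Cosco, S.~Nakajima and O.~Zeitouni. Maximum of the two-dimensional directed polymer in the critical window. arXiv:2610.41989.

\bibitem{DH} F.~M.~Dekking and B.~Host. Limit distributions for minimal displacement of branching random walks. \emph{Probab. Theory Related Fields} 90 (1991).

\bibitem{DS} B.~Derrida and H.~Spohn. Polymers on disordered trees, spin glasses, and traveling waves. \emph{J. Stat. Phys.} 51 (1988).

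\bibitem{Fang} M.~Fang. Tightness for maxima of generalized branching random walks. \emph{J. Appl. Probab.} 49 (2012).

\bibitem{GLL} I.~Grama, R.~Lauvergnat and \'E.~Le~Page. Limit theorems for Markov walks conditioned to stay positive under a spectral gap assumption. \emph{Ann. Probab.} 46 (2018).

\bibitem{Ho} F.-H.~Ho. Negative moments of the CREM partition function in the high temperature regime. arXiv:2309.04329.

\bibitem{HS} Y.~Hu and Z.~Shi. Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees. \emph{Ann. Probab.} 37 (2009).

\bibitem{Ig} D.~L.~Iglehart. Functional central limit theorems for random walks conditioned to stay positive. \emph{Ann. Probab.} 2 (1974).

\bibitem{KN} S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.} 13 (1963).

\bibitem{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities. I. \emph{J. Multivariate Anal.} 10 (1980).

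\bibitem{Koz} M.~V.~Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \emph{Theory Probab. Appl.} 21 (1976).

\bibitem{LW} H.~Lee and Qiang Wu. Sampling from the continuous random energy model in total variation distance. arXiv:2407.00868.

\bibitem{LX} Z.~Liu and Z.~Xie. Moments comparison inequalities for critical 2d stochastic heat flow, polymers and GMC. arXiv:2609.12820.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007).

\bibitem{Nik} M.~Nikula. Small deviations in lognormal Mandelbrot cascades. arXiv:1306.3448.

\bibitem{Pain} M.~Pain. The near-critical Gibbs measure of the branching random walk. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 54 (2018).

\bibitem{Webb} C.~Webb. Exact asymptotics of the freezing transition of a logarithmically correlated random energy model. \emph{J. Stat. Phys.} 145 (2011).

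\bibitem{Wu} Qianrun Wu. On partition functions for time-inhomogeneous branching random walks. arXiv:2603.14302, version dated March 30, 2026.

\end{thebibliography}

\end{document}
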